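# Identifying Recursive Inversion Models from Adjacent Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Meek and Meilă that identifiability and local identifiability coincide for recursive inversion models. Swapping two adjacent items of a permutation reveals the parameter of the vertex that separates them. The signs of these numbers give the reference permutation, and two comparisons among them force the split at the root. The proof evaluates no partition function or marginal probability.

## 1 Introduction

The *recursive inversion model* (RIM) of Meek & Meilă (2014) describes a distribution over permutations by a binary tree with a real parameter at each internal vertex. It extends the models of Mallows (1957) and Fligner & Verducci (1986). Before interpreting such a tree, one needs to know whether the distribution determines it. Proposition 4 of Meek and Meilă, which we take as the main theorem of their paper, gives the exact answer: up to a sign convention, it does so precisely when no parameter vanishes and no parent and child have parameters of equal magnitude. We prove both directions from the definitions, with no restriction on the competing tree. The idea is to recover the order of the leaves first. Every subtree is then an interval, and it is enough to look at its two endpoints.

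## 2 Recursive Inversion Models

Let $E$ be a set of $n\ge 1$ items. A RIM $\tau$ over $E$ is a rooted tree whose leaves are the items, in which each internal vertex $i$ has a left child, a right child and a parameter $\theta_i\in\mathbb R$. We write $(A,B)_t$ for the RIM with left subtree $A$, right subtree $B$ and root parameter $t$. The leaves, read from left to right, form the *reference permutation* $\pi_\tau$.

Let $L_i$ and $R_i$ be the sets of leaves of the left and right subtrees of $i$. We say that $i$ *separates* each item of $L_i$ from each item of $R_i$. Two distinct items are separated by exactly one vertex, their lowest common ancestor. For a permutation $\pi$ of $E$, write $a<_\pi b$ when $a$ precedes $b$, and let $v_i(\pi)$ count the pairs $(a,b)\in L_i\times R_i$ with $b<_\pi a$. The distribution of $\tau$ is

$$P(\pi\mid\tau)=\frac1{Z(\tau)}\exp\Big(-\sum_i\theta_i v_i(\pi)\Big),\tag{1}$$

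where $Z(\tau)$ is the normalization constant.

Define the *weight matrix* $W$ of $\tau$ by

$$W_{aa}=0,\qquad W_{ab}=\theta_i=-W_{ba}\quad\text{for } a\in L_i,\ b\in R_i .$$

**Example:** The RIM $((1,2)_\alpha,(3,4)_\beta)_\gamma$ has $W_{12}=\alpha$, $W_{34}=\beta$ and $W_{13}=W_{14}=W_{23}=W_{24}=\gamma$.

**Proposition 1** *Two RIMs over $E$ have the same distribution iff they have the same weight matrix.*

**Proof** The pairs separated by $i$ contribute $\theta_i\big(|L_i||R_i|-2v_i(\pi)\big)$ to the sum $\sum_{a<_\pi b}W_{ab}$. Hence

$$P(\pi\mid\tau)\propto\exp\Big(\frac12\sum_{a<_\pi b}W_{ab}\Big),$$

and $W$ determines the distribution. Conversely, take $a\neq b$ and any ordering $\rho$ of the other items. The permutations $(a,b,\rho)$ and $(b,a,\rho)$ disagree only on the pair $\{a,b\}$, so

$$W_{ab}=\ln\frac{P(a,b,\rho\mid\tau)}{P(b,a,\rho\mid\tau)}.\qquad\square\tag{2}$$

## 3 Recovering Recursive Inversion Models

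We first recover a RIM from its distribution, which is the main result. We then turn briefly to fitting a RIM to a sample.

### 3.1 Identifiability

We use the terminology of Meek & Meilă (2014). A RIM is *canonical* if all its parameters are nonnegative. It is *identifiable* if exactly one canonical RIM has its distribution. It is *locally identifiable* if all its parameters are nonzero and $|\theta_i|\ne|\theta_{i'}|$ for every internal vertex $i$ with parent $i'$.

To *flip* a vertex is to replace the subtree $(A,B)_t$ rooted there by $(B,A)_{-t}$. A flip leaves $W$ unchanged, and therefore also the distribution. (This gives Propositions 2 and 3 of their paper.)

**Proposition 2 (Meek and Meilă's identifiability theorem)** *For every RIM $\tau$, identifiability and local identifiability are equivalent.*

**Proof** Flips affect neither property, so we may assume that $\tau$ is canonical. By Proposition 1, the question is whether another canonical RIM has the same weight matrix $W$.

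*Suppose that $\tau$ is not locally identifiable.* If a parameter is zero, flipping its vertex gives another such RIM. Otherwise a parent and child share a parameter $t$, and the subtree at the parent has one of the forms

$$((A,B)_t,C)_t\qquad\text{or}\qquad(A,(B,C)_t)_t .$$

Both forms give weight $t$ to all pairs of leaves in $A\times B$, $A\times C$ and $B\times C$. Replacing one form by the other therefore changes the tree and preserves $W$.

*Suppose that $\tau$ is locally identifiable,* and let $\tau'$ be any canonical RIM with weight matrix $W$. We show that $\tau'=\tau$ by induction on $n$, the case $n=1$ being trivial. Name the items so that $\pi_\tau=(1,\dots,n)$. For $a<b$ we have $W_{ba}<0$, so the canonical RIM $\tau'$ cannot have $b$ to the left of $a$. Thus $\pi_{\tau'}=(1,\dots,n)$ as well. Both roots separate $1$ from $n$, so both have parameter $t=W_{1n}$.

Let the root of $\tau$ split the items into $1,\dots,k$ and $k+1,\dots,n$. Its left child either separates $1$ from $k$ and has parameter $W_{1k}$, or is a leaf, in which case $W_{1k}=0$. The same holds for its right child and $W_{k+1,n}$. Local identifiability therefore gives

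$$W_{1k}\ne t\qquad\text{and}\qquad W_{k+1,n}\ne t .$$

So the root of $\tau'$ separates neither $1$ from $k$ nor $k+1$ from $n$. It must split between $k$ and $k+1$.

The left subtrees of $\tau$ and $\tau'$ now have the same items and the same weight matrix, a restriction of $W$. Both are canonical and that of $\tau$ is locally identifiable, so they are equal by induction. Likewise the right subtrees are equal. $\square$

Note that the uniqueness argument needs few entries of $W$. The entries $W_{a,a+1}$ already force the order, and after that we use only the entry joining the first and last leaf of each subtree. Hence at most $2(n-1)$ of the ratios (2) distinguish a locally identifiable canonical RIM from all other canonical RIMs.

### 3.2 Normalization and ML estimation for a fixed reference permutation

The two remaining propositions of Meek & Meilă (2014), their Propositions 1 and 5, played no part above. We include them for completeness and claim no novelty for the arguments. The first is a classical count (see Stanley, 2012, Section 1.7), and the second is their dynamic program.

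For $q>0$, put $M_n(q)=\prod_{j=1}^n(1+q+\dots+q^{j-1})$. The Gaussian polynomial is $G(l,r;q)=M_{l+r}(q)/(M_l(q)M_r(q))$.

**Proposition 3** $Z(\tau)=\prod_i G(|L_i|,|R_i|;e^{-\theta_i})$.

**Proof** A permutation consists of an ordering of the left items of the root, an ordering of its right items, and an interleaving pattern. The root's term in (1) depends only on the pattern, and each subtree's terms depend only on its own ordering. By induction, $Z(\tau)=\prod_i S_{|L_i|,|R_i|}(e^{-\theta_i})$, where $S_{l,r}(q)$ is the sum of $q^{\text{inversions}}$ over the patterns with $l$ left and $r$ right items.

To evaluate $S$, set all parameters to $-\ln q$. Since $\sum_i v_i$ is the total number of inversions, $Z$ is then a number $Z_n$ independent of the tree, and $Z_{l+r}=Z_lZ_rS_{l,r}$. From $Z_1=1$ and $S_{l,1}=1+q+\dots+q^l$ we get $Z_n=M_n(q)$. Hence $S_{l,r}(q)=G(l,r;q)$. $\square$

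**Proposition 4** *Given $N$ observed permutations and a fixed reference permutation, a maximum likelihood structure can be found with $O(n^3)$ univariate convex minimizations and $O(Nn^2+n^3)$ further operations.*

**Proof** Let the reference permutation be $(1,\dots,n)$. For $j\le k<m$, let $\bar V_{jkm}$ be the sample mean of the number of inverted pairs in $[j,k]\times[k+1,m]$. After $O(Nn^2)$ preprocessing, each of these is available in constant time from two-dimensional prefix sums.

By Proposition 3, the mean negative log-likelihood is a sum of one term per internal vertex, each with its own parameter. For a vertex that splits $[j,m]$ after $k$, the optimal value of this term is[1]

$$s(j,k,m)=\inf_\theta\big\{\theta\bar V_{jkm}+\ln G(k-j+1,m-k;e^{-\theta})\big\}.$$

The objective is convex, being a linear function plus the logarithm of a sum of exponentials. The optimal cost of a tree on $[j,m]$ therefore satisfies

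$$c(j,j)=0,\qquad c(j,m)=\min_{j\le k<m}\{c(j,k)+c(k+1,m)+s(j,k,m)\}.$$

Evaluate this in order of increasing $m-j$ and record the minimizing splits. $\square$

## 4 Related work

The model, its canonical form, the flip and the statement of Proposition 2 are due to Meek & Meilă (2014). They also observe that a zero parameter, or a subtree with all parameters equal, prevents identification. The body of their paper states the theorem without proof. We have not seen their supplementary material or the full text of the later treatments by Meilă et al. (2022) and Wagner (2023), so we cannot compare our argument with any proof given there.

Distributions with one weight per pair of items go back to Babington Smith (1950), and Sturmfels & Welker (2012) study them as the *inversion model*. Proposition 1 specializes to RIMs the standard fact that such weights are identifiable. The adjacent swap is a familiar device for these models, and the exchange of the two bracketings in Section 3.1 is the usual rotation of a binary tree.

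The closest earlier result on trees is due to Gurvich (1984) and, independently, Böcker & Dress (1998); see Huber et al. (2017, Section 2) for an account of both. It concerns rooted trees in which each internal vertex has at least two children and carries a label, with adjacent labels distinct. Such a labelled tree is determined by the map sending each pair of leaves to the label of their lowest common ancestor. The principle that pairwise labels determine a tree belongs to these authors.

Their theorem gives the simplest other route to uniqueness that we know. One contracts the edges of $\tau'$ whose ends have equal parameters, applies the theorem to the labels $|W_{ab}|$, deduces that no edge was contracted, and recovers left and right from the signs. The theorem itself must locate the root's partition among all partitions of an unordered set, which is usually done through graph connectivity or modular decomposition (see Hellmuth et al., 2016). Our proof needs neither that theorem nor the contraction. Using the signs first leaves only $n-1$ possible splits, and the two entries $W_{1k}$ and $W_{k+1,n}$ exclude all but one.

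## Footnotes

[1] If the pairs across a split are never inverted in the sample, or always inverted, the infimum is $0$ and is approached as $\theta\to+\infty$ or $\theta\to-\infty$, respectively. The maximum likelihood is then understood as a supremum. Like Meek and Meilă, we treat the univariate minimization as a subroutine.

## References

Babington Smith, B. (1950). Discussion of Professor Ross's paper. *Journal of the Royal Statistical Society B*, 12.

Böcker, S., & Dress, A. W. M. (1998). Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Advances in Mathematics*, 138, 105–125.

Fligner, M. A., & Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society B*, 48, 359–369.

Gurvich, V. (1984). Some properties and applications of complete edge-chromatic graphs and hypergraphs. *Soviet Mathematics Doklady*, 30, 803–807.

Hellmuth, M., Stadler, P. F., & Wieseke, N. (2016). The mathematics of xenology: Di-cographs, symbolic ultrametrics, 2-structures and tree-representable systems of binary relations. arXiv:1603.02467.

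Huber, K. T., Moulton, V., & Scholz, G. E. (2017). Three-way symbolic tree-maps and ultrametrics. arXiv:1707.08010.

Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika*, 44, 114–130.

Meek, C., & Meilă, M. (2014). Recursive inversion models for permutations. *Advances in Neural Information Processing Systems*, 27, 631–639.

Meilă, M., Wagner, A., & Meek, C. (2022). Recursive inversion models for permutations. *Statistics and Computing*, 32.

Stanley, R. P. (2012). *Enumerative Combinatorics*, Volume 1, 2nd edition. Cambridge University Press.

Sturmfels, B., & Welker, V. (2012). Commutative algebra of statistical ranking. *Journal of Algebra*, 361, 264–286. arXiv:1101.1597.

Wagner, A. (2023). *Exponential Family Models for Rich Preference Ranking Data*. PhD thesis, University of Washington.
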